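# False Positive Error Control in Causal Discovery Costs $e^{\Theta(1/\alpha)}\log n$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph asserts a dependence along every d-connecting path, and the dependence along a long path is usually too weak to detect. We determine what this costs when errors are measured through the dependences that a graph entails. For linear Gaussian models of bounded degree on $n$ variables, $e^{\Theta(1/\alpha)}\log n$ samples are necessary and sufficient to learn a CPDAG with false discovery rate at most $\alpha$ for all edge weights and false negative rate at most $\alpha$ for typical edge weights. The upper bound needs no faithfulness assumption and is attained in polynomial time. The lower bound holds even under faithfulness. In contrast, controlling the probability of any false discovery can require $\exp(\Omega(\sqrt{\log n}))$ samples at a constant false negative rate. The upper bound rests on a local-to-global theorem: if no connected $k$-vertex piece of a DAG makes a false discovery, then the whole DAG has false discovery rate $O(1/k)$.

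## 1 Introduction

A graph learned from observational data is a collection of scientific claims, and one would like to know how much data is needed before most of them can be trusted. Early work on this question applies multiple testing to individual edges (Li and Wang, 2009; Strobl et al., 2019). Taeb et al. (2024) proposed a measure for the graph as a whole, including its orientations. It counts the edges that must be given up before every dependence entailed by the estimate is also entailed by the truth.

Jahn et al. (2026) control this error with their $m$-conservative PC algorithm, under a weak form of faithfulness. Their output is an e-pattern, which represents a set of DAGs, and their bound applies to the best member of the set. They give no guarantee on power, and they ask for lower bounds on what can be learned. Kang et al. (2026) build asymptotic confidence regions in the same partial order under faithfulness, and Zhao (2026) bounds the length of honest intervals for a single causal effect. Sample size bounds for recovering the graph usually assume that the relevant dependences are bounded away from zero (Kalisch and Bühlmann, 2007; Sondhi and Shojaie, 2019; Gao et al., 2025). Some such assumption is needed for uniform consistency (Robins et al., 2003), but it often fails for random edge weights (Uhler et al., 2013).

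It is not obvious that this kind of error control is compatible with high power in large graphs. Reporting the chain $X_1\to\cdots\to X_n$ asserts that $X_1$ and $X_n$ are dependent, although their correlation is typically exponentially small. A chain can be cut into short pieces at little cost. Some DAGs of bounded degree, however, retain long directed paths after any small fraction of their edges is deleted (Schnitger, 1983). A powerful estimator must therefore make claims that it cannot test.

**Contributions.** We show that the untestable claims matter little for the false discovery rate, and we determine the resulting sample complexity. Fix a degree bound $\Delta$ and a constant $\kappa$. We ask two things of an estimator that maps $N$ independent samples to one CPDAG:

1. *Validity.* Its expected false discovery rate is at most $\alpha$ for every linear Gaussian model whose DAG has degree at most $\Delta$.
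2. *Power.* Its expected false negative rate is at most $\alpha$ for every $\kappa$-regular ensemble. Here the DAG is any DAG of degree at most $\Delta$, the weights are random, and the covariance is well conditioned (Definition 3).

Let $N^*(n,\alpha)$ be the least $N$ for which such an estimator exists.

**Theorem 1.** *Let $\Delta\ge4$ and $\kappa\ge4$. There is a constant $C=C(\Delta,\kappa)$ such that, for all $\alpha\le1/200$ and $n\ge1/\alpha$,*
$$2^{1/(100\alpha)}\log n\;\le\;N^*(n,\alpha)\;\le\;e^{C/\alpha}\log n .$$
*The upper bound is attained in time polynomial in $n$ and $N$. The lower bound holds even if validity is required only for faithful models.*

Thus the optimal error decreases like $1/\log(N/\log n)$. If only adjacencies are scored, $\alpha^{-O(1)}\log n$ samples suffice (Section 4.3). Accounting for entailed dependences therefore has an exponential cost in $1/\alpha$ and no additional cost in $n$. The second conclusion depends on controlling a rate, as the next result shows.

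**Theorem 2.** *There are constants $\Delta,\kappa$ and $\beta,c>0$ with the following property for all large $n$. Suppose an estimator makes a false discovery with probability at most $1/4$ for every faithful linear Gaussian model of degree at most $\Delta$. If its expected false negative rate is at most $\beta$ for every $\kappa$-regular ensemble, then $N\ge\exp(c\sqrt{\log n})$.*

Our main tool is a combinatorial theorem on inclusion between DAG models (Theorem 7). It also gives a confidence bound on the false discoveries of a graph produced by any other method. All deferred proofs are in Appendix B.

## 2 Background

### 2.1 Linear Gaussian structural equation models

A linear Gaussian structural equation model (SEM) on a DAG $G^*$ with vertex set $[n]$ is given by $\mathbf X=A\mathbf X+\boldsymbol\varepsilon$. Here $A_{ji}\ne0$ exactly when $i\to j$, and the $\varepsilon_i\sim\mathcal N(0,v_i)$ are independent with $v_i>0$. We write $\Sigma$ for the covariance of $\mathbf X$, and $\sigma_{ij|Z}$ and $\rho_{ij|Z}$ for partial covariances and correlations. The model is *faithful* if $\rho_{ij|Z}=0$ only when $Z$ d-separates $i$ and $j$. Degree, distance and connectedness refer to the skeleton.

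**Definition 3.** A *$\kappa$-regular ensemble* is a random SEM with fixed noise variances on a fixed DAG of degree at most $\Delta$. Its edge weights are independent with densities bounded by $\kappa$, and almost surely the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

For example, take unit noise and weights uniform on $[-1/(2\Delta),1/(2\Delta)]$. This ensemble is $\max(4,\Delta)$-regular on every DAG of degree at most $\Delta$. Arbitrarily weak edges and near-cancellations can occur.

### 2.2 Graphical models and false positive error

For DAGs on $[n]$, write $G\preceq G'$ if every d-separation $(i\perp j\mid Z)$ of $G'$ holds in $G$. Let $\mathrm{Ad}(G)$ be the number of edges of $G$.

**Definition 4** (Taeb et al., 2024; Jahn et al., 2026). Let $\mathrm{TD}(G,G^*)=\max\{\mathrm{Ad}(B):B\preceq G,\ B\preceq G^*\}$, and set
$$\mathrm{FD}=\mathrm{Ad}(G)-\mathrm{TD},\qquad \mathrm{FDR}=\frac{\mathrm{FD}}{\max(\mathrm{Ad}(G),1)},$$
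$$\mathrm{FN}=\mathrm{Ad}(G^*)-\mathrm{TD},\qquad \mathrm{FNR}=\frac{\mathrm{FN}}{\max(\mathrm{Ad}(G^*),1)}.$$

These quantities depend only on the CPDAGs of $G$ and $G^*$. For the analysis, we number the vertices in a topological order of $G^*$, which the estimator does not know. Put $Z_j=\mathrm{Pa}(j,G^*)$. The *parent statements* of $G^*$ are
$$\mathcal P(G^*)=\{(\{i,j\},Z_j): i<j,\ i\notin Z_j\}.$$

**Lemma 5** (Kočka et al., 2001). *$G\preceq G^*$ if and only if $G$ entails every statement in $\mathcal P(G^*)$ as a d-separation.*

We take from Jahn et al. (2026) the idea of controlling false discoveries through these statements.

## 3 Local inclusion

For $W\subseteq[n]$, let $G[W]$ be the DAG on $[n]$ that keeps only the edges of $G$ inside $W$.

**Definition 6.** We write $G\preceq_kG^*$ if $G[W]\preceq G^*$ for every set $W$ of at most $k$ vertices that is connected in $G$.

Kočka et al. (2001) observed that inclusion has no local characterization. This remains true in bounded degree. Let $G$ be the path $x_0\to\cdots\to x_k$, and list its vertices in the zigzag order
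$$x_0,\ x_k,\ x_1,\ x_{k-1},\ x_2,\ \dots$$
In $G^*$, let the first two vertices have no parents, and let each later vertex have the two preceding ones as parents. Then $G^*$ has degree at most $4$, and the only parent statement that $G$ violates is $x_0\perp x_k$. Hence $G\preceq_kG^*$, while $\mathrm{FDR}(G,G^*)\ge1/k$.

Up to a constant factor, no pair of DAGs is worse than this.

**Theorem 7.** *Let $G^*$ have in-degree at most $\Delta$, let $\ell\ge1$ be an integer, and put $k=2(\Delta+1)\ell$. If $G\preceq_kG^*$, then deleting at most $\Delta(\Delta+1)\mathrm{Ad}(G)/\ell$ edges from $G$ gives a DAG $G'\preceq G^*$. In particular,*
$$\mathrm{FDR}(G,G^*)\le\frac{\Delta(\Delta+1)}{\ell}.$$

The proof does not try to destroy all long paths, which may be impossible. It destroys only the long directed paths whose last vertex comes first in the order of $G^*$. Local inclusion makes these cheap to remove. Once they are gone, any violated parent statement would have a short witness.

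## 4 The $\ell$-local PC algorithm

Throughout this section, $\Delta\ge 1$, $\alpha\in(0,1)$, $\ell=\lceil8\Delta^3/\alpha\rceil$ and $k=2(\Delta+1)\ell$.

### 4.1 Certifying small pieces

We test every statement $(\{i,j\},Z)$ with $|Z|\le\Delta$. Let $\widehat{\mathcal I}$ consist of those whose $p$-value exceeds $\alpha/n^2$. The skeleton $S$ joins $i$ and $j$ if $\widehat{\mathcal I}$ has no statement about this pair. For each other pair, fix one set $Z_{ij}$ with $(\{i,j\},Z_{ij})\in\widehat{\mathcal I}$. As in the PC algorithm (Spirtes et al., 2001), label an unshielded triple $i-c-j$ a collider if $c\notin Z_{ij}$.

A *realization* of $W\subseteq[n]$ is a DAG with skeleton $S[W]$ whose unshielded colliders are exactly the labelled triples inside $W$. A realization of $W$ restricts to a realization of each subset of $W$. All realizations of a given set are Markov equivalent.

Let $\mathrm{Ne}^r(v)$ be the ball of radius $r$ around $v$ in $S$. We call $v$ *clean* if:

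- (a) every vertex of $\mathrm{Ne}^k(v)$ has degree at most $\Delta$ in $S$;
- (b) $\mathrm{Ne}^{4\ell}(v)$ has a realization;
- (c) every connected set $W\ni v$ with $|W|\le k$ has a realization that entails all of $\widehat{\mathcal I}$.

Step 3 below uses a digraph $\Gamma$ and its bottlenecks, which are defined in Section 4.2.

> **Algorithm 1: $\ell$-local PC.** Input: samples, degree bound $\Delta$, level $\alpha$.
>
> 1. Compute $\widehat{\mathcal I}$, $S$ and the labels.
> 2. Let $V$ be the set of clean vertices.
> 3. While $V$ has no realization, find a bottleneck of $\Gamma[V]$ and delete its entrances from $V$. If there is no bottleneck, return the empty graph.
> 4. Return the CPDAG of a realization $\widehat G$ of $V$.

Error control uses neither faithfulness nor Gaussianity.

**Proposition 8.** *Suppose the distribution is Markov to a DAG $G^*$ of in-degree at most $\Delta$ and the $p$-values are valid. Then $\mathcal P(G^*)\subseteq\widehat{\mathcal I}$ with probability at least $1-\alpha/2$, and on this event $\mathrm{FDR}(\widehat G,G^*)\le\alpha/4$.*

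The same event gives a bound for all DAGs $G$ simultaneously, in the spirit of Goeman and Solari (2011). Mark the vertices of each connected $W$ with $|W|\le k$ for which $G[W]$ fails to entail $\widehat{\mathcal I}$. Let $e(G)$ count the edges that meet a marked vertex. Applying Theorem 7 to the unmarked part gives
$$\mathrm{FD}(G,G^*)\le e(G)+\tfrac{\alpha}{4}\,\mathrm{Ad}(G).$$
This holds even if $G$ was selected using the same data.

### 4.2 The orientation step

Some dependences will be missed, so the labels may be consistent locally and still have no global realization. For example, they may force a long directed cycle. We must repair such conflicts with few deletions and without knowing the true order.

Let $\Gamma$ be the following digraph on the clean vertices. For $u,v$ adjacent in $S$, it has the arc $u\to v$ if some realization of $\mathrm{Ne}^{2\ell}(u)\cup\mathrm{Ne}^{2\ell}(v)$ contains $u\to v$. Both arcs may be present.

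Let $Y$ be a strongly connected component of $\Gamma[V]$ with at least $2\ell$ vertices. The *entrances* of $U\subset Y$ are the vertices of $Y\setminus U$ with an arc into $U$. We call $U$ a *bottleneck* if it is connected in $S$, satisfies $\ell\le|U|<2\ell$, and has at most $\Delta^2$ entrances.

**Proposition 9.** *Suppose $G^*$ has in-degree at most $\Delta$ and $\mathcal P(G^*)\subseteq\widehat{\mathcal I}$. Then Step 3 finds a bottleneck whenever it needs one, and it deletes at most $2\Delta^2\mathrm{Ad}(G^*)/\ell$ vertices in total.*

### 4.3 Power

A statement $(\{i,j\},Z)$ with $|Z|\le\Delta$ is a *$k$-short connection* if $i$ and $j$ are d-connected given $Z$ in $G^*[W]$, for some connected $W$ with $|W|\le k$. A vertex $i$ is *missed* if $\widehat{\mathcal I}$ contains a $k$-short connection $(\{i,j\},Z)$.

**Proposition 10.** *Suppose $G^*$ has degree at most $\Delta$, $\mathcal P(G^*)\subseteq\widehat{\mathcal I}$, and $\mu$ vertices are missed. Then*
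$$\mathrm{FN}(\widehat G,G^*)\le\Delta(\Delta+1)^k\mu+\tfrac{\alpha}{4}\,\mathrm{Ad}(G^*).$$
*If $\mu=0$, the output is exactly the CPDAG of $G^*$.*

For random weights, the short connections at most vertices have a strength that does not depend on $n$.

**Proposition 11.** *There is $C=C(\Delta,\kappa)$ such that the following holds for every $\kappa$-regular ensemble, vertex $i$, integer $k\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $k$-short connection $(\{i,j\},Z)$ satisfies $|\rho_{ij|Z}|\ge(\delta e^{-k})^C$.*

Propositions 8, 10 and 11 give the upper bound in Theorem 1. An edge is a $2$-short connection for every admissible $Z$. Taking $k=2$ and $\delta=\alpha/2$ in Proposition 11 therefore shows that the skeleton $S$ controls both adjacency error rates with $\alpha^{-O(1)}\log n$ samples.

**Complexity analysis.** There are at most $n^{\Delta+2}$ tests. Once (a) holds at $v$, at most $(\Delta+1)^{2k}$ connected sets of size at most $k$ contain $v$. Condition (c) and the search for bottlenecks can thus be handled by enumeration. Realizations and $\Gamma$ are computable in polynomial time (Fact 4 in Appendix A), and each round of Step 3 deletes a vertex. After testing, the running time is $e^{O(1/\alpha)}n^{\Delta+O(1)}$ for fixed $\Delta$.

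## 5 Lower bounds

Both lower bounds come from one construction. The weak correlation between the ends of a long path can be reproduced by a weak common cause. This cause can be any one of many observed variables that appear isolated. The zigzag order of Section 3 then represents the modified distribution by a sparse DAG.

**Proposition 12.** *Let $P_0$ be an SEM with unit noise on a DAG $G_0$ of degree at most $d$ with $M\ge2q$ isolated vertices. Let $\pi_1,\dots,\pi_q$ be directed paths with $L\ge2$ edges in distinct components. For each path, suppose that the ancestors of its last vertex induce a tree and that the correlation of its ends lies in $(0,2^{-L}]$. Then there is a finite family of nondegenerate Gaussian distributions $P_\tau$, each Markov to a DAG $G_\tau$, such that:*

- *(i) $G_\tau$ has degree at most $d^2+4$, and at most $4$ if every edge of $G_0$ lies on one of the paths;*
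- *(ii) in $G_\tau$, the ends of each $\pi_a$ are d-separated by one vertex outside $\pi_a$;*
- *(iii) if an event $\mathcal E$ satisfies $P_0^N(\mathcal E)-P_\tau^N(\mathcal E)\ge1/3$ for all $\tau$, then $N\ge2^{L-2}\log\bigl(1+M/(6q)\bigr)$.*

An estimator with small error under $P_0$ must report most of the paths intact. Each intact path is a false discovery under $P_\tau$.

**Proposition 13.** *Let $\alpha\le1/200$, $L=\lfloor1/(30\alpha)\rfloor$ and $1\le q\le n/(2L+2)$. Let $G_0$ consist of $q$ disjoint directed paths with $L$ edges, together with isolated vertices. Give it unit noise and independent weights uniform on $[1/4,1/2]$. Suppose an estimator has $\mathbb E[\mathrm{FNR}]\le\alpha$ on this ensemble and $\mathbb E[\mathrm{FDR}]\le\alpha$ on every faithful SEM of degree at most $4$. Then*
$$N\ge2^{L-2}\log\Bigl(1+\frac{n}{12q}\Bigr).$$

The case $q=1$ gives the lower bound in Theorem 1. The largest $q$ shows that the exponential factor persists for graphs with $\Theta(n)$ edges. For Theorem 2, we apply Proposition 12 to a DAG whose ancestor sets are trees and whose long paths cannot all be cut cheaply.

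## 6 Discussion

An estimator can control the false discovery rate of a whole causal graph while testing only its short d-connections. Connections of length of order $1/\alpha$ are enough, and in the worst case they cannot be ignored. Faithfulness implies $m$-connected-collider faithfulness for every $m$, so Theorem 1 also gives the sample complexity under each of these conditions. This answers the question of Jahn et al. (2026) for estimators that commit to one CPDAG. The lower bounds do not cover an e-pattern scored by its best member, which can hedge by leaving triples ambiguous.

The results have limitations. We assume causal sufficiency and a known degree bound, and the power guarantee assumes a well-conditioned covariance. The constants in the two exponents of Theorem 1 are far apart, and we make no claim about practical performance. The lower bound is a worst case over graphs, so particular graphs may be much easier. We do not have an upper bound matching Theorem 2.

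## A Additional background

We use the following standard facts. Every vertex counts as its own ancestor.

**Fact 1** (Shachter, 1998). Vertices $i,j\notin Z$ are d-connected given $Z$ if and only if they are joined by an *active walk*. This is a walk on which every collider lies in $Z$ and every interior non-collider lies outside $Z$. In particular, deleting edges from $G$ gives a DAG $G'\preceq G$.

**Fact 2** (ordered Markov property). If $i<j$ and $i\notin Z_j$, then $[j-1]\setminus\{i\}$ d-separates $i$ and $j$ in $G^*$.

**Fact 3** (Verma and Pearl, 1990; Andersson et al., 1997). Two DAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders. In a CPDAG, $a\to x-y$ implies $a\to y$.

**Fact 4** (Dor and Tarsi, 1992; Meek, 1995). In polynomial time one can decide whether a DAG with a given skeleton and given unshielded colliders exists, and compute its CPDAG if it does.

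**Fact 5** (Spirtes et al., 2001). On any DAG, almost all linear Gaussian SEMs are faithful.

**Fact 6** (Davidson and Szarek, 2001). For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

**Fact 7** (Schnitger, 1983). For every $\epsilon<1$ there are DAGs of bounded degree with $O(t2^t)$ vertices, $t=1,2,\dots$, from which $\Omega(t2^t)$ edges must be removed to reduce the depth to $2^{\epsilon t}$.

Take $\epsilon=2/3$ in Fact 7 and pad with isolated vertices. This gives constants $d_0$ and $\gamma>0$ and, for every large $m$, an $m$-vertex DAG of degree at most $d_0$ that retains a directed path with $\lfloor\sqrt m\rfloor$ edges after at most $\gamma m$ vertices are deleted.

**Lemma 14.** *Let $B\preceq G$. Every adjacency of $B$ is an adjacency of $G$. If $B$ contains both adjacencies of an unshielded triple $a-c-b$ of $G$, then the triple is a collider in $B$ exactly when it is one in $G$.*

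*Proof.* If $a,b$ are non-adjacent in $G$, some $Z$ d-separates them in $G$ and hence in $B$. So they are non-adjacent in $B$. In either graph $Z$ blocks $a-c-b$, so the triple is a collider exactly when $c\notin Z$. ∎

Together with Fact 3, this shows that $\mathrm{FD}(G,G^*)=0$ if and only if $G\preceq G^*$.

## B Proofs

### B.1 The local-to-global theorem

*Proof of Theorem 7.* We first show that $G$ has in-degree at most $\Delta$. Otherwise, let $W$ consist of a vertex $v$ and $\Delta+1$ of its parents, so that $|W|\le k$. Let $j=\max W$. Each other $i\in W$ is either adjacent to $j$, or joined to it by $i\to v\leftarrow j$ with $v<j$. So $i$ and $j$ are d-connected given $[j-1]\setminus\{i\}$ in $G[W]$, and hence in $G^*$. By Fact 2, all $\Delta+1$ such vertices lie in $Z_j$, a contradiction.

Call a directed path *inverted* if it has $\ell$ edges and its last vertex is its smallest. Start from $G$ and process $j=n,n-1,\dots,1$. If the current graph has an inverted path ending at $j$, select one such path $Q_j$ and delete every edge whose head lies in $Z_j\cup\{j\}$. Let $G'$ be the final graph. It has no inverted path, and each selection deleted at most $\Delta(\Delta+1)$ edges.

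*The selected paths are edge-disjoint.* Suppose that $i<j$ and that $Q_i$ and $Q_j$ share an edge with head $v$. The path $Q_i$ survived step $j$, so none of its edges has its head in $Z_j\cup\{j\}$. Thus $v\neq j$, and since $v$ lies on $Q_j$ we have $v>j$. Follow $Q_i$ from $v$ to the first vertex $w\le j$, which exists because $i<j$. Then $w<j$ and $w\notin Z_j$. The two paths give a walk
$$j\leftarrow\cdots\leftarrow v\to\cdots\to w$$
with at most $2\ell$ vertices. It has no colliders, and its interior vertices all exceed $j$, so it is active given $Z_j$. This contradicts $G\preceq_kG^*$. Hence there are at most $\mathrm{Ad}(G)/\ell$ selections, which gives the bound on deleted edges.

*We have $G'\preceq G^*$.* Otherwise, by Lemma 5, there is a $j$ and a walk in $G'$ from $j$ to $[j-1]\setminus Z_j$ that is active given $Z_j$. Fix $j$ and take a shortest such walk.

Every interior non-collider exceeds $j$. Indeed, it lies outside $Z_j$, so we could stop there if it were smaller than $j$, and start there if it were equal to $j$. No collider occurs twice, since we could remove the part between two occurrences. The colliders therefore split the walk into at most $\Delta+1$ collider-free segments. The ends of each segment are at most $j$, and its interior vertices exceed $j$.

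Each segment is a union of at most two directed paths leading to its ends. Each of these contains at most $\ell-1$ interior vertices of the segment, because otherwise its last $\ell$ edges would form an inverted path. The walk thus has at most
$$(\Delta+1)(2\ell-2)+\Delta+2\le k$$
vertices. It is also active in $G$, which again contradicts $G\preceq_kG^*$.

Finally, $G'\preceq G$ by Fact 1, so $\mathrm{TD}(G,G^*)\ge\mathrm{Ad}(G')$. ∎

### B.2 The algorithm

*Proof of Proposition 8.* There are at most $\binom n2$ parent statements. Each is a true independence and is tested, so a union bound gives the first claim.

On this event, condition (c), Fact 3 and Lemma 5 imply the following:

> $(\ast)$ If $W$ is a connected set of at most $k$ clean vertices, then $W$ has a realization, and every realization $D$ of $W$ satisfies $D\preceq G^*$.

The output is either empty or a realization of a set of clean vertices. In both cases $\widehat G\preceq_kG^*$, and Theorem 7 gives $\mathrm{FDR}\le\Delta(\Delta+1)/\ell\le\alpha/4$. ∎

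Step 3 repeatedly cuts off small sets with small boundary, as is done for undirected graphs in property testing (Hassidim et al., 2009). The work here is to show that such sets exist.

*Proof of Proposition 9.* Here "component" means a strongly connected component of $\Gamma[V]$, unless stated otherwise.

*If all components have fewer than $2\ell$ vertices, then $V$ has a realization.* For each component $Y$, choose $y\in Y$ and, by (b), a realization $D_Y$ of $\mathrm{Ne}^{4\ell}(y)$. Let $uv$ be an edge of $S[V]$ with $u\in Y$. Then $\mathrm{Ne}^{2\ell}(u)\cup\mathrm{Ne}^{2\ell}(v)\subseteq\mathrm{Ne}^{4\ell}(y)$, so the direction of $uv$ in $D_Y$ is an arc of $\Gamma$. If $v$ lies in another component $Y'$, then $\Gamma$ has only one of the two arcs, so $D_Y$ and $D_{Y'}$ agree on $uv$.

We can therefore orient each edge of $S[V]$ as in $D_Y$, for any $Y$ that it meets. A directed cycle would lie in one component $Y$, and hence in $D_Y$, which is impossible. Each unshielded triple is oriented as in $D_Y$, where $Y$ contains its middle vertex, so it agrees with its label.

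*Every component $Y$ with $|Y|\ge2\ell$ contains a bottleneck.* For $b\in Y$ and $t>b$, let $U(b,t)$ be the set of vertices with a directed path to $b$ in $\Gamma[Y]$ on which all vertices other than $b$ are at least $t$. This set includes $b$. Put $U_b=U(b,b+1)$, and note that $U_{\min Y}=Y$.

Let $b$ be the largest vertex of $Y$ with $|U_b|\ge\ell$. Let $t$ be the largest integer with $|U(b,t)|\ge\ell$, and put $U=U(b,t)$. A vertex of $U\setminus U(b,t+1)$ has a path to $b$ through $t$, so it lies in $U_t$. Both $U(b,t+1)$ and $U_t$ have fewer than $\ell$ vertices. Hence $\ell\le|U|\le2\ell-2$. The set $U$ is connected. Every entrance is smaller than $t$, since otherwise it would belong to $U$.

Let $K$ be a connected component of $S$ restricted to $U\setminus\{b\}$, and let $s=\min K$, so that $s\ge t$. We claim that every entrance $w$ with an arc into $K$ lies in $Z_s$.

Put $W=K\cup\{b,w\}$. This set is connected and has fewer than $2\ell$ vertices, so by $(\ast)$ it has a realization $D\preceq G^*$. For each $u\in W$ we have $W\subseteq\mathrm{Ne}^{2\ell}(u)$. Every arc $u\to v$ of $\Gamma[W]$ thus occurs in some realization of $W$, and so appears in the CPDAG of $D$ as $u\to v$ or as $u-v$.

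Take a shortest path from $s$ to $w$ in $S[K\cup\{w\}]$, and let $p\to c\leftarrow p'$ be a collider on it in $D$. The collider is unshielded, so both edges are directed in the CPDAG. There is a directed path of $\Gamma$ from $c$ to $b$ inside $K\cup\{b\}$. Split its vertices into maximal runs joined by undirected edges of the CPDAG, and let $e_1,\dots,e_r=b$ be the last vertices of these runs. Applying Fact 3 along each run gives
$$p\to e_1\leftarrow p'\qquad\text{and}\qquad e_1\to e_2\to\cdots\to e_r=b .$$
Replace $c$ by the detour $e_1\to\cdots\to b\leftarrow\cdots\leftarrow e_1$, and do the same at every collider. The result is a walk in $D$ from $s$ to $w$ whose colliders all equal $b$ and whose interior non-colliders lie in $K$. It is active given $[s-1]\setminus\{w\}$, because this set contains $b$ and avoids $K$. Since $D\preceq G^*$ and $w<s$, Fact 2 gives $w\in Z_s$, as claimed.

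By (a), $b$ has at most $\Delta$ neighbours. Every $K$ contains one of them and receives arcs from at most $\Delta$ entrances. Every other entrance is itself a neighbour of $b$. So there are at most $\Delta^2$ entrances.

*Counting deletions.* Once the entrances of a bottleneck $U$ are deleted, every component that meets $U$ lies inside $U$ and has fewer than $2\ell$ vertices. The bottlenecks used in Step 3 are therefore disjoint. They consist of non-isolated vertices of $S$. Since $\mathcal P(G^*)\subseteq\widehat{\mathcal I}$, the graph $S$ is contained in the skeleton of $G^*$, so there are at most $2\mathrm{Ad}(G^*)$ such vertices. Thus there are at most $2\mathrm{Ad}(G^*)/\ell$ rounds, each deleting at most $\Delta^2$ vertices. ∎

*Proof of Proposition 10.* As above, $S$ is contained in the skeleton of $G^*$, so (a) holds everywhere. Let $R$ be the set of vertices that are not missed.

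An edge of $G^*$ is a short connection for every admissible $Z$, so $S[R]$ is the skeleton of $G^*[R]$. For an unshielded triple $i-c-j$ in $R$, the set $Z_{ij}$ must block the triple in $G^*$, so its label is correct. Hence $G^*[R]$ is a realization of $R$. Moreover, $G^*[W]$ entails $\widehat{\mathcal I}$ for every connected $W\subseteq R$ with $|W|\le k$. Since $4\ell\le k$, every $v$ with $\mathrm{Ne}^k(v)\subseteq R$ is clean.

It follows that at most $(\Delta+1)^k\mu$ vertices are missed or not clean. By Proposition 9, the algorithm reaches Step 4 after deleting at most $2\Delta^2\mathrm{Ad}(G^*)/\ell$ further vertices. The DAGs $\widehat G[V\cap R]$ and $G^*[V\cap R]$ realize the same set, so they are Markov equivalent. Thus $G^*[V\cap R]$ lies below both $\widehat G$ and $G^*$. Each vertex outside $V\cap R$ costs at most $\Delta$ edges, and $2\Delta^3/\ell\le\alpha/4$, which gives the bound.

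If $\mu=0$, all vertices are clean and $G^*$ realizes $[n]$, so nothing is deleted. ∎

### B.3 Random weights

In this subsection, constants depend only on $\Delta$ and $\kappa$. Let $\|f\|$ denote the largest absolute value of a coefficient of a polynomial $f$.

**Lemma 15.** *Let $x_1,\dots,x_p$ be independent, supported in $[-\kappa,\kappa]$, with densities at most $\kappa$. If $f\neq0$ has degree at most $2$ in each variable, then $\mathbb E|f(x)|^{-1/3}\le C_0^{\,p}\|f\|^{-1/3}$.*

*Proof.* For $p=1$, write $f=a\prod_r(x-z_r)$ with at most two complex roots. We have $\|f\|\le|a|\prod_r(1+|z_r|)$ and $1+|z_r|\le1+\kappa+|x-z_r|$. Therefore
$$\frac{\|f\|}{|f(x)|}\le\prod_r\Bigl(1+\frac{1+\kappa}{|x-\operatorname{Re}z_r|}\Bigr).$$
For real $u$ we have $\mathbb E|x-u|^{-2/3}\le1+6\kappa$, so the claim follows from Cauchy–Schwarz.

For $p>1$, write $f=f_0+f_1x_p+f_2x_p^2$ and choose $s$ with $\|f_s\|=\|f\|$. The expectation over $x_p$ is at most $C_0|f_s(x_1,\dots,x_{p-1})|^{-1/3}$, and induction finishes the proof. ∎

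*Proof of Proposition 11.* The noise variances are conditional variances, so they lie in $[1/\kappa,\kappa]$. Rescaling the variables to have unit noise preserves partial correlations and gives a $\kappa^2$-regular ensemble. After renaming $\kappa$, we may assume unit noise. Then $\Omega=\Sigma^{-1}=(I-A)^\top(I-A)$. Its diagonal shows that all weights lie in $[-\kappa,\kappa]$.

*One connection.* Fix a $k$-short connection $(\{i,j\},Z)$ with witness $W$, and let
$$f=\det\Sigma_{iZ,\,jZ}=\sigma_{ij|Z}\det\Sigma_{ZZ}.$$
Since $\det(I-A)=1$, each minor of $(I-A)^{-1}$ equals a minor of $I-A$ up to sign, and so is affine in each weight. By Cauchy–Binet, $f$ has degree at most $2$ in each weight.

Let $F$ be the set of edges that meet $W\cup Z$, so $|F|\le\Delta(k+\Delta)$. Condition on the weights outside $F$, and view $f$ as a polynomial in those of $F$. Setting to zero the weights of $F$ outside $G^*[W]$ turns $f$ into the corresponding determinant for the DAG $G^*[W]$. That polynomial has integer coefficients, and it is nonzero by Fact 5 and rescaling. Hence $\|f\|\ge1$, whatever the other weights are. Since $\det\Sigma_{ZZ}\le\kappa^\Delta$, Lemma 15 and Markov's inequality give
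$$\Pr(|\sigma_{ij|Z}|\le t)\le e^{C_1k}\,t^{1/3}.\tag{1}$$

*Distant conditioning variables.* Let $Z'\subseteq Z$, and suppose that every vertex of $Y=Z\setminus Z'$ has distance more than $r$ from $i$ in $G^*$. The conditional covariance $\Sigma'$ given $Z'$ is the inverse of a principal submatrix $\Omega'$ of $\Omega$. Its eigenvalues thus lie in $[1/\kappa,\kappa]$. We use the decay of inverses of sparse matrices (cf. Demko et al., 1984). We have
$$\Sigma'=\kappa^{-1}\sum_{t\ge0}(I-\Omega'/\kappa)^t,\qquad\|I-\Omega'/\kappa\|_{\mathrm{op}}\le1-\kappa^{-2}.$$
Entries of $\Omega$ vanish between vertices at distance more than $2$, so the terms with $2t\le r$ do not contribute to $\Sigma'_{iY}$. Hence $\|\Sigma'_{iY}\|_2\le\kappa e^{-r/(2\kappa^2)}$, and
$$|\sigma_{ij|Z}-\sigma_{ij|Z'}|=|\Sigma'_{iY}(\Sigma'_{YY})^{-1}\Sigma'_{Yj}|\le\kappa^3e^{-r/(2\kappa^2)}.\tag{2}$$

*All conditioning sets.* Put $r_0=k+\lceil\log(1/\delta)\rceil$, $r_s=b^sr_0$ and $\lambda_s=e^{-ar_s}$, for constants $a,b$ chosen next. At most $(\Delta+1)^{(\Delta+1)r_s}$ pairs $(j,Z)$ lie within distance $r_s$ of $i$. By (1) and a union bound, if $a$ is large enough, the following holds with probability at least $1-\delta$. For each $s=0,\dots,\Delta$, every $k$-short connection $(\{i,j\},Z)$ with $Z$ within distance $r_s$ of $i$ has $|\sigma_{ij|Z}|\ge\lambda_s$. Now choose an integer $b\ge2$ so large that $\kappa^3e^{-br/(2\kappa^2)}\le e^{-ar}/2$ for all $r\ge1$.

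Consider any $k$-short connection $(\{i,j\},Z)$ with witness $W$. Since $|Z|\le\Delta$, there is an $s\in\{0,\dots,\Delta\}$ such that no vertex of $Z$ has distance in $(r_s,r_{s+1}]$ from $i$. Let $Z'$ be the part of $Z$ within distance $r_s$. Then $Z'\cap W=Z\cap W$, so $(\{i,j\},Z')$ is also a $k$-short connection. On the event above, (2) gives $|\sigma_{ij|Z}|\ge\lambda_s/2$. Therefore $|\rho_{ij|Z}|\ge\lambda_\Delta/(2\kappa)\ge(\delta e^{-k})^C$. ∎

*Proof of the upper bound in Theorem 1.* Run Algorithm 1 with the exact two-sided tests based on sample partial correlations. Their null distribution depends only on $N-|Z|$. Validity follows from Proposition 8.

For power, apply Proposition 11 with $\delta=\alpha/(16\Delta(\Delta+1)^k)$, and put $\lambda=(\delta e^{-k})^C=e^{-O(1/\alpha)}$. Call $i$ *weak* if some $k$-short connection at $i$ has $|\rho_{ij|Z}|<\lambda$. Isolated vertices are never weak, so the expected number of weak vertices is at most $2\delta\,\mathrm{Ad}(G^*)$.

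Let $\eta=\lambda/10$ and $N\ge C_2\lambda^{-2}\log(n/\alpha)$. By Fact 6, the sample covariance of a given set of at most $\Delta+2$ variables lies between $1-\eta$ and $1+\eta$ times the true covariance, except with probability $\alpha/(8n^{\Delta+2})$. Schur complements preserve these inequalities, which gives
$$|\hat\rho_{ij|Z}-\rho_{ij|Z}|\le\frac{2\eta}{1-\eta}<\frac\lambda2 .$$
Applied under the null, this shows that $|\hat\rho_{ij|Z}|\ge\lambda/2$ yields a $p$-value at most $\alpha/n^2$. By a union bound, with probability at least $1-\alpha/8$ every statement with $|\rho_{ij|Z}|\ge\lambda$ is rejected. In that case only weak vertices are missed.

Propositions 8 and 10 now give
$$\mathbb E[\mathrm{FNR}]\le\frac\alpha2+\frac\alpha8+2\delta\Delta(\Delta+1)^k+\frac\alpha4=\alpha .$$
The required sample size is at most $e^{O(1/\alpha)}\log n$. ∎

### B.4 Lower bounds

*Proof of Proposition 12.* Let $\tau$ range over the injections from $[q]$ into the isolated vertices. Write $\pi_a$ as $x_0\to\cdots\to x_L$. Let $\bar X_0,\bar X_L$ be its standardized end variables and $\rho_a$ their correlation. Put
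$$s_a=\frac{\bar X_0+\bar X_L}{\sqrt{2+2\rho_a}},\qquad r_a^2=\frac{2\rho_a}{1+\rho_a}\le2^{1-L}.$$
Under $P_0$, the $s_a$ are independent standard normals. To define $P_\tau$, replace the variable at $y=\tau(a)$ by $r_as_a+\sqrt{1-r_a^2}\,\varepsilon_y$ for each $a$. The partial covariance of $\bar X_0$ and $\bar X_L$ given $X_y$ becomes
$$\rho_a-r_a^2(1+\rho_a)/2=0 .\tag{3}$$

*The DAG $G_\tau$.* We treat the component of $\pi_a$, together with $y$, separately for each $a$. Other components are unchanged. Let $T$ be the set of ancestors of $x_L$. Since $T$ induces a tree, each vertex of $T\setminus\{x_L\}$ has exactly one child in $T$. List the vertices in three groups.

- First list $y,x_0,x_L,x_1,x_{L-1},\dots$. The vertices $x_0$ and $x_L$ have the single parent $y$. Each later vertex has the two preceding ones as parents.
- Next list $T\setminus\pi_a$ by increasing distance from $\pi_a$ in $T$. If $u$ has child $c$ in $T$, its new parents are $c$ and those parents of $c$ in $G_0$ that precede $u$.
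- Finally list the remaining vertices in topological order, with their parents from $G_0$.

We check that each variable is independent of its predecessors given its new parents. For $x_L$ this is (3). From then on $X_y$ can be ignored, because it is independent of the other variables given the two ends.

The path is a Markov chain, since the ancestral set $T$ induces a tree. The new parents of an interior vertex are the nearest listed vertices on either side, which settles the first group. For $u$ in the second group, remove its new parents from the moral graph of $T$. The component of $u$ then consists of the parents of $c$ that do not precede $u$, together with their ancestors. It contains no predecessor of $u$. In the third group, all predecessors are non-descendants in $G_0$.

Thus $P_\tau$ is Markov to $G_\tau$, and $y$ d-separates $x_0$ and $x_L$, which is (ii). The edges within the first group form a graph of degree at most $4$. All other edges belong to the moral graph of $G_0$, which has degree at most $d^2$. This proves (i).

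*Indistinguishability.* We use a second moment calculation of the kind used to detect correlated Gaussian databases (K and Nazer, 2022). By Mehler's formula, the likelihood ratio for one sample is
$$\frac{dP_\tau}{dP_0}=\prod_{a=1}^q\ \sum_{t\ge0}r_a^t\,h_t(s_a)\,h_t(X_{\tau(a)}),$$
where the $h_t$ are the orthonormal Hermite polynomials. View $\tau$ and $\tau'$ as matchings between $[q]$ and the isolated vertices. The expectation under $P_0$ of the product of their likelihood ratios factors over the components of $\tau\cup\tau'$. A path contributes $1$. A cycle, including a double edge, contributes $(1-\prod_ar_a^2)^{-1}$, with the product over its indices $a$. For $N$ samples, each cycle therefore contributes at most
$$(1-2^{1-L})^{-N}\le\theta:=\exp(2^{2-L}N).$$

Fix $\tau'$ and reveal a uniformly random $\tau$ one value at a time. At each step, at most one of the at least $M/2$ available values closes a cycle. Hence the average $\bar P$ of the $P_\tau^N$ satisfies
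$$1+\chi^2(\bar P\,\|\,P_0^N)\le\Bigl(1+\frac{2(\theta-1)}M\Bigr)^q\le\exp\Bigl(\frac{2q(\theta-1)}M\Bigr).$$
Under the hypothesis of (iii), the total variation distance is at least $1/3$, so $\chi^2\ge4/9$. Since $\log(13/9)>1/3$, we get $\theta\ge1+M/(6q)$, which is (iii). ∎

By Fact 5, each $P_\tau$ is a limit of faithful SEMs whose DAG is exactly $G_\tau$. For fixed $N$, the laws of the samples converge in total variation. An error guarantee for faithful SEMs therefore also holds under $P_\tau$, with $G_\tau$ as the true DAG. We use this in both proofs below.

*Proof of Proposition 13.* Let $\widehat G$ be a DAG in the estimated class. Let $\mathcal E$ be the event that $\mathrm{FDR}(\widehat G,G_0)$ and $\mathrm{FNR}(\widehat G,G_0)$ are both at most $1/(8L)$. The ensemble is almost surely faithful. By Markov's inequality and averaging, there are fixed weights in $[1/4,1/2]$ for which $P_0^N(\mathcal E)\ge1-16\alpha L$. The end correlations lie in $(0,2^{-L}]$ and $M\ge n/2\ge2q$, so Proposition 12 applies.

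Suppose $\mathcal E$ occurs. Then $\mathrm{Ad}(\widehat G)\le2qL$, and with respect to $G_0$ we have $\mathrm{FD}+\mathrm{FN}\le q/4+q/8$. Let $B$ attain $\mathrm{TD}(\widehat G,G_0)$. Its skeleton is contained in those of $\widehat G$ and $G_0$, and misses $\mathrm{FD}$ and $\mathrm{FN}$ of their edges respectively. So the three skeletons agree on the vertex sets of at least $q/2$ of the paths. Call these paths *intact*. By Lemma 14, applied to $B\preceq G_0$ and then to $B\preceq\widehat G$, an intact path is an induced collider-free path of $\widehat G$.

Now let $B'\preceq\widehat G$ and $B'\preceq G_\tau$. If $B'$ contained all adjacencies of an intact path, the path would be collider-free in $B'$ by Lemma 14. This would contradict (ii). Hence $\mathrm{FD}(\widehat G,G_\tau)\ge q/2$, and $\mathrm{FDR}(\widehat G,G_\tau)\ge1/(4L)$ on $\mathcal E$.

Validity under $P_\tau$ gives $P_\tau^N(\mathcal E)\le4\alpha L$. Thus $P_0^N(\mathcal E)-P_\tau^N(\mathcal E)\ge1-20\alpha L\ge1/3$, and (iii) gives the result. ∎

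*Proof of the lower bound in Theorem 1.* The ensemble of Proposition 13 has $\|A\|_{\mathrm{op}}\le1/2$, so it is $4$-regular. Take $q=1$. Since $n\ge200$, we have $1+n/12\ge\sqrt n$. Therefore
$$N\ge2^{L-3}\log n\ge2^{1/(30\alpha)-4}\log n\ge2^{1/(100\alpha)}\log n.\qquad∎$$

For Theorem 2 we combine Schnitger's graphs with expanders of large girth. Klawe (1992) combines the same graphs with expanders for a different purpose.

**Lemma 16.** *There are constants $d\ge24$ and $\beta_1>0$ such that, for all large $m$, some DAG $H$ of degree at most $d$ on at most $4md^{3m}$ vertices has the following properties. The ancestors of every vertex induce a tree. Deleting at most a $\beta_1$ fraction of the edges always leaves a directed path with $\lfloor\sqrt m\rfloor$ edges.*

*Proof.* Start from the $m$-vertex DAG described after Fact 7, and put $d=24d_0$ and $h=4d^{3m}$. Replace each vertex by a *cloud* of $h$ vertices. Replace each edge by $24$ independent uniformly random perfect matchings between the two clouds, directed like the edge.

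Two given sets of size $h/4$ in adjacent clouds have no edge between them with probability at most $(3/4)^{6h}$. There are at most $d_0m4^h$ such pairs, and $4(3/4)^6<1$. So with probability $1-o(1)$, every such pair is joined by an edge.

For $2\le g\le2m$, the expected number of cycles of length $g$ in the skeleton is at most $md^gh^g(h-g)^{-g}\le2md^g$. The sum over $g$ is $o(h)$. Fix an outcome that has the expansion property and at most $\gamma mh/4$ such cycles. Delete one vertex from each of them to obtain $H$.

Directed paths have fewer than $m$ edges. If an ancestor of $x$ had two children among the ancestors of $x$, the skeleton would have a cycle of length less than $2m$. Hence the ancestors of $x$ induce a tree.

Put $\beta_1=\gamma/(2d)$. A $\beta_1$ fraction of the edges of $H$ is at most $\gamma mh/4$ edges. Delete one endpoint of each. In total at most $\gamma mh/2$ vertices have been deleted, so at most $\gamma m$ clouds have lost more than half of their vertices. The original DAG has a path with $\lfloor\sqrt m\rfloor$ edges that avoids these clouds.

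We claim that at least $h/4$ vertices of each cloud on this path are reachable along it from the first cloud through surviving vertices. This holds for the first cloud. If it holds for one cloud, then fewer than $h/4$ vertices of the next lack a reachable parent, and at most $h/2$ have been deleted. The claim follows by induction and gives the required path. ∎

*Proof of Theorem 2.* Take $\Delta=d^2+4$, $\kappa=4d$ and $\beta=\beta_1/40$. Let $m=\lfloor\log n/(9\log d)\rfloor$ and $L=\lfloor\sqrt m\rfloor$, and let $H$ be given by Lemma 16. Let $R\le4md^{4m}$ be the number of directed paths with $L$ edges in $H$.

Let $G_0$ consist of $q=8R$ disjoint copies of $H$, together with isolated vertices. The copies use at most $128m^2d^{7m}=o(n)$ vertices. Use unit noise and independent weights uniform on $[1/(4d),1/(2d)]$. Then $\|A\|_{\mathrm{op}}\le1/2$, so the ensemble is $\kappa$-regular and all variances lie in $[1,4]$. Because ancestor sets are trees, the ends of a directed path with $L$ edges have a positive correlation of at most $2(2d)^{-L}\le2^{-L}$.

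By the hypotheses, Markov's inequality and averaging, there are fixed weights for which, with probability at least $1-1/4-1/20=0.7$, we have both $\widehat G\preceq G_0$ and $\mathrm{FNR}(\widehat G,G_0)\le\beta_1/2$. On this event, at least half of the copies lose at most a $\beta_1$ fraction of their adjacencies in $\widehat G$. By Lemmas 16 and 14, each such copy has a directed path with $L$ edges that is also a collider-free path of $\widehat G$.

Independently of the data, choose in each copy a uniformly random directed path $\pi_a$ with $L$ edges. Let $\mathcal E$ be the event that some $\pi_a$ is a collider-free path of $\widehat G$. Its probability is at least
$$0.7\bigl(1-(1-1/R)^{q/2}\bigr)\ge0.7(1-e^{-4})>2/3 .$$
Fix paths for which $P_0^N(\mathcal E)>2/3$, and apply Proposition 12. By (ii), $\mathcal E$ implies $\widehat G\not\preceq G_\tau$, so $P_\tau^N(\mathcal E)\le1/4$ for every $\tau$. Since $M/q\to\infty$, part (iii) gives $N\ge2^{L-2}\ge\exp(c\sqrt{\log n})$ for large $n$. ∎
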